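# A cyclic service problem with nonlinear waiting costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server attends $N$ service points, at each of which a customer has to be prepared before being served. Service and preparation times form independent i.i.d. sequences with finite means. We compare the steady-state waiting time $W^{\mathrm C}$ of a server who visits the points cyclically with the waiting time $W^{\mathrm D}$ of a server who takes the first customer to be ready, as in the machine repair problem. It is known that $\mathbb E[W^{\mathrm D}]\le\mathbb E[W^{\mathrm C}]$, and for $N=2$ Vlasiou and Adan suggested that this extends to all increasing convex costs. We show that for every $N\ge3$ it extends to no nonlinear cost function that is continuous on $(0,\infty)$. What does hold is $\mathbb E[(W^{\mathrm D}-Nx)^+]\le\mathbb E[(W^{\mathrm C}-x)^+]$ for all $x\ge0$, and the factor $N$ cannot be lowered below $N-3N^{1/3}$. For fixed $p>1$, the worst-case ratio of the $p$-th moments has exact order $N^{p-1}$.

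## 1. Introduction

This paper concerns a server who attends several service points, and what he loses or gains by visiting them in a fixed order. An example shows what is at stake.

Think of an operator who tends $N$ ovens. Emptying and reloading an oven needs his attention, whereas baking does not. He can walk round the ovens in a fixed order and wait at each until it is done; we call this the *cyclic* system. He can also go to whichever oven finishes first. This is the classical machine repair problem (Takács [9]), which we call the *dynamic* system. The second rule wastes less of his time. However, if he also feeds a packing line, then one long interruption may do more harm than many short ones, and the mean no longer decides which rule is better.

For $N=2$ the cyclic system is the alternating service model, which arose in the study of carousels; see Park *et al.* [7]. Vlasiou and Adan [10] proved for this case that $\mathbb E[W^{\mathrm D}]\le\mathbb E[W^{\mathrm C}]$ and $\mathbb P[W^{\mathrm D}=0]\le\mathbb P[W^{\mathrm C}=0]$. On numerical evidence they suggested that
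$$
\mathbb E[\phi(W^{\mathrm D})]\le\mathbb E[\phi(W^{\mathrm C})]\tag{1.1}
$$
for all increasing convex $\phi$. The model with $N$ points was studied by Perel *et al.* [8] and Dorsman *et al.* [4]. The latter paper proves the inequality for the means for every $N$, and shows that the two waiting times need not be stochastically ordered. These are the strongest general comparisons for $N\ge3$ that we know of. It is natural to expect (1.1) for all $N$, since the analogous comparison of first-come first-served and cyclic allocation holds for the customers of a multi-server queue; see Daley [3].

We shall determine how far the comparison of the means can be improved, when an inequality is required to hold for all service and preparation time distributions.

For $N\ge3$ it cannot be improved within the form (1.1). Among functions that are continuous on $(0,\infty)$, only $\phi(w)=\alpha+\beta w$ with $\beta\ge0$ satisfies (1.1) for all distributions (Theorem 2). In particular, the increasing convex ordering fails, and so does the ordering of the probabilities of not waiting.

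The inequality can be restored by a change of scale. For nondecreasing convex $\phi$ with $\phi(0)=0$ we prove (Theorem 1) that
$$
\mathbb E[\phi(W^{\mathrm D})]\le N^{-1}\,\mathbb E[\phi(NW^{\mathrm C})].\tag{1.2}
$$
This is almost optimal: $N$ cannot be replaced by any number below $N-3N^{1/3}$ (Theorem 3). Moreover, for fixed $p>1$ and $N\to\infty$, the worst-case value of $\mathbb E[(W^{\mathrm D})^p]/\mathbb E[(W^{\mathrm C})^p]$ lies between $(1-o(1))N^{p-1}/\Gamma(p+1)$ and $N^{p-1}$ (Theorem 4). Thus serving the first customer to be ready can multiply the second moment of the server's waiting time by about $N/2$. The lower bounds in Theorems 3 and 4 also hold if service times are constant and preparation times are mixtures of Erlang distributions, the class analysed in [10]. Our results do not decide (1.1) for $N=2$.

The examples have a simple mechanism. When all durations are nearly constant, each round contains a fixed amount of idle time, which small fluctuations spread over the $N$ waits. Occasionally a customer needs no preparation. The cyclic server takes him in turn, and only two adjacent waits merge. The dynamic server takes him at once, which delays all other points, and the idle time of a whole round collects in a single wait.

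The model is described in Section 2. In Section 3 we introduce the examples and study the cyclic system, and in Section 4 we study the machine repair problem. The four theorems are proved in Section 5. Section 6 gives a numerical example with three service points, and Appendix A treats phase-type preparation times.

## 2. The model

There are $N\ge2$ service points, each with an unlimited supply of customers. At time zero a prepared customer is present at every point. The $n$-th service lasts $A_n$ and ends at time $T_n$. A new preparation, of length $B_n$, then starts at the point just served. The sequences $\{A_n\}$ and $\{B_n\}$ are independent of each other, and each consists of i.i.d. nonnegative variables with finite mean.

Let $W_n$ be the time the server waits between services $n$ and $n+1$. Then $T_{n+1}=T_n+W_n+A_{n+1}$, and $W_n=0$ for $n<N$. We add the superscripts C and D when the two systems need to be distinguished.

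The cyclic server returns to the point of service $j$ for service $j+N$. Hence, for $j\ge1$,
$$
W^{\mathrm C}_{j+N-1}=\bigl(Y_j-W^{\mathrm C}_j-\dots-W^{\mathrm C}_{j+N-2}\bigr)^+,\qquad Y_j=B_j-A_{j+1}-\dots-A_{j+N-1}.\tag{2.1}
$$
For $N=2$ this is the Lindley-type equation of [10].

The dynamic server waits only if $N$ preparations are in progress, and then until the first of them ends. So for $n\ge N$ we have $W^{\mathrm D}_n=(R_n-T_n)^+$, where $R_n$ is the $N$-th largest of the numbers $T_j+B_j$, $j\le n$. Note that $W_n^{\mathrm D}\le B_n$ and $W_n^{\mathrm C}\le B_{n-N+1}$.

We call the distributions of $A$ and $B$ *admissible* if the averages $n^{-1}\sum_{i\le n}\mathbb P[W_i\in\cdot\,]$ converge weakly in both systems. The variables $W^{\mathrm C}$ and $W^{\mathrm D}$ have the limiting distributions. We shall verify admissibility for every example. By a *convex cost* we mean a nondecreasing convex function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$.

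## 3. The waiting time distribution

In this section we consider the cyclic system.

### 3.1. Three-point preparation times

Fix an integer $M\ge2$ and a number $\lambda\ge0$. For $0<\varepsilon<1/(1+\lambda)$, let
$$
A\equiv M,\qquad
B=\begin{cases}
NM&\text{with probability }1-(1+\lambda)\varepsilon,\\
NM-1&\text{with probability }\varepsilon,\\
0&\text{with probability }\lambda\varepsilon.
\end{cases}\tag{3.1}
$$

We describe the waiting times by *configurations* $g=(g_i)_{i\in\mathbb Z_N}$ of $M$ units on a ring of $N$ sites. A *chip* at site $i$ moves one unit from $i$ to $i+1$, provided that $g_i\ge1$. A *merge* at $i$ moves all $g_i$ units to $i+1$. Let $Q$ be the generator of the Markov process in which every site has a Poisson clock of rate $1$ for chips and one of rate $\lambda$ for merges. This is the asymmetric aggregation model of Majumdar *et al.* [6].

The process is irreducible, so it has a unique stationary distribution $\pi$. This distribution is invariant under rotations, and hence $\mathbb E_\pi[g_0]=M/N$. For $\lambda=0$ it is uniform, because the total rates into and out of a configuration both equal its number of occupied sites.

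**Lemma 1.** *Under (3.1), $W_n^{\mathrm C}$ has a limiting distribution on $\{0,\dots,M\}$. As $\varepsilon\to0$, this distribution converges to that of $g_0$ under $\pi$.*

*Proof.* Just before $W_n$ is computed, place $W_{n-N+1},\dots,W_{n-1}$ units on the sites with these indices modulo $N$. Place the rest of the $M$ units on site $n$. For $n=N$ this is a configuration. With $j=n-N+1$, equation (2.1) reads
$$
W_n=\bigl(g_n-(NM-B_j)\bigr)^+ .
$$
The next configuration is obtained by leaving $W_n$ units on site $n$ and moving the others to site $n+1$. Thus the three values of $B_j$ produce, respectively, no change, a chip and a merge at site $n$.

Observed every $N$ steps, the configuration is a finite, irreducible and aperiodic Markov chain with transition matrix $I+\varepsilon Q+O(\varepsilon^2)$. The chains for different residues of $n$ are rotations of each other, so $W_n$ converges in distribution. As $\varepsilon\to0$, every limit point of the stationary vectors is annihilated by $Q$, and therefore equals $\pi$. Finally, $W_n=g_n$ with probability $1-O(\varepsilon)$. ∎

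### 3.2. Full and empty sites

For $\lambda>0$ we shall work with bounds on $\pi$. Represent a configuration by its *profile* $(x_i)_{i\in\mathbb Z}$, where $x_i-x_{i-1}=g_{i\bmod N}$ and initially $x_0=0$. A chip and a merge at site $i$ act on all coordinates $l\equiv i$ by
$$
x_l\mapsto\max\{x_l-1,\,x_{l-1}\}\qquad\text{and}\qquad x_l\mapsto x_{l-1},
$$
respectively. Chips preserve the coordinatewise order of profiles and commute with the addition of a constant. Merges can only lower a profile.

**Lemma 2.** *We have*
$$
\pi[g_0=M]\le\frac1N\cdot\frac{2+2\lambda}{3+2\lambda}\tag{3.2}
$$
*and*
$$
\pi[g_0\ge1]\ge\frac{M}{M+N-1}-\frac{\lambda M}{N}.\tag{3.3}
$$

*Proof.* Let $p_k$ be the probability that exactly $k$ sites are occupied. The probability flow into the set with two occupied sites is at least $p_1$, and the flow out of it is at most $2(1+\lambda)p_2$. Hence $p_1\le2(1+\lambda)(1-p_1)$. Since $\pi[g_0=M]=p_1/N$, this gives (3.2).

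For (3.3), run the process with and without merges, from the same profile and with the same chip clocks. The first profile stays below the second. In the first, $x_0$ decreases at the long-run rate $\pi[g_0\ge1]+\lambda M/N$. In the second, the rate is the probability that $g_0\ge1$ under the uniform distribution, which is $M/(M+N-1)$. The first rate is at least as large as the second. ∎

### 3.3. Higher moments

We now show that rare merges do not create large piles. When two configurations are driven by the same chip clocks, their sitewise order is preserved, and their $\ell_1$-distance does not increase. Indeed, if a chip moves a unit in only one of them, then the discrepancy at that site decreases by one and the discrepancy at the next site increases by at most one.

The next lemma says that chips also *create* order quickly. Its proof compares the speed of a discrepancy with the currents at nearby densities. This idea is familiar from the study of second class particles; see, for example, Balázs and Seppäläinen [1].

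**Lemma 3.** *Fix an integer $\rho\ge1$. Let $\eta$ and $\xi$ evolve by chips only, with the same clocks, from arbitrary configurations of $\rho N$ and $(\rho+2)N$ units. There is a constant $b>0$, depending only on $\rho$, such that for all large $N$,*
$$
\mathbb P\bigl[\eta(s)\le\xi(s)\text{ for all }s\ge N\log N\bigr]\ge1-e^{-bN}.
$$

*Proof.* Put $t=N\log N$ and $\delta=1/(24(\rho+3)^3)$. For $k=0,1,2$, let $m_k=(\rho+k)N$ and $H_k=m_k/(m_k+N-1)$. Since order is preserved, it suffices to consider time $t$.

*Step 1: the currents.* We claim that, outside an event of probability exponentially small in $N$, every profile with $m_k$ units satisfies
$$
\bigl|x_i(t)-x_j(0)-(i-j)(\rho+k)+H_kt\bigr|\le4\delta t\qquad\text{for all }i,j\in\mathbb Z.\tag{3.4}
$$

First let the initial configuration be uniformly distributed, so that the process is stationary. Exactly $\binom Nv\binom{m_k-1}{m_k-v}$ configurations have $v$ occupied sites. So the number $V(s)$ of occupied sites at time $s$ is hypergeometric, with $m_k$ draws and mean $NH_k$. Hoeffding's inequality [5] gives
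$$
\mathbb P\bigl[|V(s)-NH_k|>\delta N\bigr]\le2e^{-2\delta^2N^2/m_k}.
$$
By Markov's inequality, the probability that such deviations occupy more than a fraction $\delta$ of $[0,t]$ is exponentially small. Outside this event, $\bigl|\int_0^tV(s)\,ds-NH_kt\bigr|\le2\delta Nt$.

The number $J$ of units moved during $[0,t]$ can be represented as $\Pi\bigl(\int_0^tV(s)\,ds\bigr)$, where $\Pi$ is a Poisson process of rate one. We have $\sup_{u\le Nt}|\Pi(u)-u|\le\delta Nt$ except with probability at most $2e^{-\delta^2Nt/3}$. Hence $|J/N-H_kt|\le3\delta t$ outside an exponentially small event.

The sequence $x_i-i(\rho+k)$ is periodic, and its oscillation is at most $m_k$. Its average over a period decreases by $J/N$ during $[0,t]$. So the left-hand side of (3.4) is at most $3\delta t+2m_k$ for the stationary process. Any other profile with $m_k$ units is initially within $m_k$ of this one, and stays so by monotonicity. As $4m_k\le\delta t$ for large $N$, the claim follows.

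*Step 2: tracing a discrepancy.* Choose a configuration $\zeta(0)\le\xi(0)$ with $m_1$ units and let it evolve with the same clocks, so that $\zeta\le\xi$ at all times. Let $x,y,z$ be the profiles of $\eta,\zeta,\xi$, and put $U=x-z$ and $S=z-y$.

Suppose that $\eta_i(t)>\xi_i(t)$ for some $i$, and let $a=U_{i-1}(t)$. Call $l\in\mathbb Z$ a *crossing* when $U_{l-1}\le a<U_l$. Then $i$ is a crossing at time $t$.

When the clock at $l$ rings, $U_l$ changes by $\mathbf 1[\xi_l\ge1]-\mathbf 1[\eta_l\ge1]$. Since $U_l-U_{l-1}=\eta_l-\xi_l$, it either stays put or moves one step towards $U_{l-1}$, without passing it. Consequently a ring at $l$ cannot create a crossing at $l$. If a ring at $l-1$ creates a crossing at $l$, then $U_{l-1}$ has dropped from $a+1$ to $a$. Just before this ring we therefore had $\xi_{l-1}=0$ and $U_{l-2}\le a$, so $l-1$ was a crossing.

Going backwards in time, we obtain a path $I(s)$ of crossings from some $I(0)=j$ to $I(t)=i$. It moves only by steps from $l$ to $l+1$, at rings of the clock at $l$ that find $\xi_l=0$.

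The quantity $S_{I(s)-1}(s)$ is nonincreasing. Indeed, each $S_l$ is nonincreasing in time, because $\zeta\le\xi$ implies that $z_l$ drops whenever $y_l$ does. Moreover, when the path leaves $l$ we have $\xi_l=\zeta_l=0$, so that $S_l=S_{l-1}$. We conclude that
$$
U_{i-1}(t)<U_j(0)\qquad\text{and}\qquad S_{i-1}(t)\le S_{j-1}(0).
$$
If (3.4) holds, these inequalities imply
$$
2(i-j)\ge(H_2-H_0)t-8\delta t\qquad\text{and}\qquad i-j\le(H_2-H_1)t+8\delta t.
$$
Hence $2H_1-H_0-H_2\le24\delta=(\rho+3)^{-3}$. This is impossible for large $N$, because the left-hand side tends to $2/((\rho+1)(\rho+2)(\rho+3))$. ∎

**Lemma 4.** *Fix $p>1$ and an integer $\rho\ge1$. If $M=\rho N$ and $\lambda=N^{-2}\log N$, then*
$$
\limsup_{N\to\infty}\mathbb E_\pi[g_0^p]\le\Gamma(p+1)(\rho+3)^p.
$$

*Proof.* Write $Q=Q_0+\Lambda(K-I)$. Here $Q_0$ generates the chips, $\Lambda=N\lambda$, and $K$ is the transition matrix of a merge at a uniformly chosen site. The equation $\pi Q=0$ is equivalent to
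$$
\pi=\pi K\,\Lambda(\Lambda I-Q_0)^{-1}.
$$
So $\pi$ is preserved by a merge followed by chips during an exponential time with rate $\Lambda$.

Let $g(0-)$ have distribution $\pi$. Let merges occur at time $\tau_0=0$ and at the points $\tau_1<\tau_2<\cdots$ of a Poisson process of rate $\Lambda$. Then every $g(\tau_l-)$ has distribution $\pi$. The number $X_l$ of units moved at $\tau_l$ therefore has $L^p$-norm $\gamma=(\mathbb E_\pi[g_0^p])^{1/p}$.

Let $\eta$ start from $g(0-)$, and let $\xi$ start from an independent uniform configuration of $m=(\rho+2)N$ units. Both use the chip clocks of $g$ and have no merges. Put $k=\lceil4\log^2N\rceil$. Since chips do not increase distances,
$$
\sum_i|g_i(\tau_k-)-\eta_i(\tau_k)|\le2(X_0+\dots+X_{k-1}).
$$
The number of merges in $(0,N\log N]$ is Poisson with mean $\log^2N$, so $\mathbb P[\tau_k<N\log N]\le(e/4)^k$. By Lemma 3, the probability $\beta_N$ that $\eta(\tau_k)\le\xi(\tau_k)$ fails thus decays faster than every power of $N$.

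The configuration $\xi(\tau_k)$ is uniform, because $\tau_k$ is independent of the process $\xi$. The triangle inequality for the norm $(\mathbb E\sum_i|v_i|^p)^{1/p}$ now gives
$$
N^{1/p}\gamma\le N^{1/p}\bigl(\mathbb E[\xi_0^p]\bigr)^{1/p}+M\beta_N^{1/p}+2k\gamma .
$$
As $k=o(N^{1/p})$, it follows that $\limsup\gamma^p\le\limsup\mathbb E[\xi_0^p]$.

Finally, for integers $1\le r\le m$,
$$
\mathbb P[\xi_0\ge r]=\prod_{l=0}^{r-1}\frac{m-l}{m+N-1-l}\le e^{-\kappa r},\qquad\kappa=\log\Bigl(1+\frac{N-1}{m}\Bigr).
$$
Thus $\xi_0$ is stochastically smaller than an exponential variable with rate $\kappa$, and $\mathbb E[\xi_0^p]\le\Gamma(p+1)\kappa^{-p}$. The limit of $\kappa$ is $\log(1+1/(\rho+2))\ge1/(\rho+3)$. ∎

## 4. The machine repair problem

In the dynamic system a single zero preparation time causes $N$ successive zero waits. This sweeps all the idle time of a round into one wait.

**Lemma 5.** *Assume (3.1) with $\lambda\ge1/(NM)$. Then $W_n^{\mathrm D}$ has a limiting distribution on $\{0,\dots,M\}$, and $\mathbb E[W^{\mathrm D}]\to M/N$ as $\varepsilon\to0$. Moreover, for every convex cost $\phi$,*
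$$
\liminf_{\varepsilon\to0}\mathbb E[\phi(W^{\mathrm D})]\ge\frac1N\,\phi\Bigl(M-\frac1{N\lambda}\Bigr).\tag{4.1}
$$

*Proof.* Let $n=j+N-1$. A preparation with index $l<j$ has ended by time $T_n$, since $T_n-T_l\ge NM$. So the server waits after service $n$ only if all the preparations $j,\dots,n$ are in progress. This is impossible if one of them has length zero. Otherwise none of them ends before preparation $j$, because they start at least $M$ apart and their lengths differ by at most one. Therefore
$$
W_{j+N-1}=\bigl(\widetilde Y_j-W_j-\dots-W_{j+N-2}\bigr)^+,\qquad
\widetilde Y_j=Y_j\,\mathbf 1[B_j,\dots,B_{j+N-1}>0].\tag{4.2}
$$
By induction, any $N$ consecutive waits add up to at most $M$. The sum $W_j+\dots+W_{j+N-1}$ equals $M$ if $\widetilde Y_j=M$, which has probability $1-O(\varepsilon)$.

If $B_z=0$, then $W_z=\dots=W_{z+N-1}=0$, and the later waits depend only on $B_{z+1},B_{z+2},\dots$. Hence $W_n$ converges in distribution, and the preceding observation shows that $\mathbb E[W^{\mathrm D}]\to M/N$.

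Put $q=\lambda\varepsilon$, and let $z\le n$ be the last index with $B_z=0$. In steady state, $\mathbb P[n-z=m]=q(1-q)^m$. Let $G$ be the event that $n-z=kN$ for some $k\ge1$. Then $\mathbb P[G]\to1/N$, and given $G$ the number $k$ has mean $1/(1-(1-q)^N)$.

On $G$ we have $W_{z+N}=Y_{z+1}$. For $1\le l<k$, equation (4.2) and the bound on $N$ consecutive waits give
$$
W_{z+(l+1)N}\ge W_{z+lN}-(M-Y_{z+lN+1}).
$$
Thus $W_n\ge M-\sum_{l=0}^{k-1}(M-Y_{z+lN+1})$. Given $z$, each term of this sum has mean $\varepsilon/(1-q)$. Consequently
$$
\mathbb E[W_n\mid G]\ge M-\frac{\varepsilon}{(1-q)\bigl(1-(1-q)^N\bigr)}\longrightarrow M-\frac1{N\lambda}.
$$
By Jensen's inequality, $\mathbb E[\phi(W_n)]\ge\mathbb P[G]\,\phi(\mathbb E[W_n\mid G])$, and (4.1) follows. ∎

We also need an example with the opposite behaviour, in which the longest possible wait is more likely in the cyclic system.

**Lemma 6.** *Let $M\ge2$ be an integer and $A\equiv0$. Let $B=M-1$ with probability $\varepsilon\in(0,1)$, and $B=M$ otherwise. These distributions are admissible, all waits lie in $\{0,\dots,M\}$, and $\mathbb E[W^{\mathrm D}]<\mathbb E[W^{\mathrm C}]$. As $\varepsilon\to0$, both means tend to $M/N$, and*
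$$
\lim\mathbb P[W^{\mathrm D}=M]<\lim\mathbb P[W^{\mathrm C}=M].
$$

*Proof.* The sequence $\{Y_j\}$ has the same distribution as under (3.1) with $\lambda=0$. So Lemma 1 applies to the cyclic system, with $\pi$ uniform. It gives $\mathbb E[W^{\mathrm C}]\to M/N$ and
$$
\lim\mathbb P[W^{\mathrm C}=M]=\binom{M+N-1}{N-1}^{-1}=\frac1N\prod_{k=1}^{N-1}\frac{k+1}{k+M}>\frac{M^{1-N}}N.
$$
Put $\mu=M-\varepsilon$. By (2.1), $W^{\mathrm C}_j+\dots+W^{\mathrm C}_{j+N-1}\ge B_j$. The inequality is strict when a chip finds an empty site, which has positive probability in steady state. Hence $\mathbb E[W^{\mathrm C}]>\mu/N$.

In the dynamic system the services at the $N$ points form independent aperiodic renewal processes on the integers, with mean spacing $\mu$. The long-run frequencies of the waits exist by the ergodic theorem for finite Markov chains. There are $N/\mu$ services per unit of time, so $\mathbb E[W^{\mathrm D}]=\mu/N$. A wait of length $M$ starts exactly when all $N$ processes renew together and all draw the value $M$. This happens at rate $((1-\varepsilon)/\mu)^N$. Therefore
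$$
\mathbb P[W^{\mathrm D}=M]=\frac{(1-\varepsilon)^N\mu^{1-N}}N\longrightarrow\frac{M^{1-N}}N.\qquad∎
$$

## 5. Performance comparison

### 5.1. An upper bound for convex costs

The following bound holds along every sample path. For $\phi(w)=w$ it reduces to the comparison of the means in [4, 10].

**Theorem 1.** *Let $N\ge2$ and let $\phi$ be a convex cost. If both systems use the same sequences $\{A_n\}$ and $\{B_n\}$, then for every $n$,*
$$
\sum_{i=1}^n\phi(W_i^{\mathrm D})\le\frac1N\sum_{i=1}^n\phi(NW_i^{\mathrm C}).\tag{5.1}
$$
*Consequently (1.2) holds for all admissible distributions.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. If $W_n^{\mathrm D}=0$, then (5.1) follows from the case $n-1$.

Otherwise $N$ preparations are in progress throughout this wait, and one of them has an index $j\le n-N+1$. This preparation covers the waits $j,\dots,n$ and the services $j+1,\dots,n$ of the dynamic system. Together with (2.1), this gives
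$$
\sum_{i=j}^nW_i^{\mathrm D}\le B_j-\sum_{i=j+1}^nA_i\le Y_j\le\sum_{i=j}^{j+N-1}W_i^{\mathrm C}.
$$
Since $\phi$ is superadditive, nondecreasing and convex,
$$
\sum_{i=j}^n\phi(W_i^{\mathrm D})\le\phi\Bigl(\sum_{i=j}^{j+N-1}W_i^{\mathrm C}\Bigr)\le\frac1N\sum_{i=j}^{j+N-1}\phi(NW_i^{\mathrm C}).
$$
Adding (5.1) for $j-1$ completes the induction, because $j+N-1\le n$.

Every wait is stochastically smaller than $B$, so the waits are uniformly integrable. Dividing (5.1) by $n$, taking expectations and letting $n\to\infty$ proves (1.2) for $\phi(w)=(w-y)^+$, $y\ge0$. Every convex cost is an integral of these functions with respect to a positive measure. ∎

### 5.2. Ordering of expected costs

Without the change of scale, only the comparison of the means survives.

**Theorem 2.** *Let $N\ge3$, and let $\phi:[0,\infty)\to\mathbb R$ be continuous on $(0,\infty)$. Inequality (1.1) holds for all admissible distributions for which the expectations exist if and only if $\phi(w)=\alpha+\beta w$ for all $w\ge0$, with $\beta\ge0$.*

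*Proof.* Sufficiency follows from Theorem 1. For necessity we may assume that $\phi(0)=0$. Fix $h>0$. Multiplying all durations by $h$ shows that $w\mapsto\phi(hw)$ also satisfies (1.1).

We prove by induction that $\phi(Mh)=M\phi(h)$ for all integers $M\ge1$. Let $M\ge2$, assume the claim for smaller integers, and put $\Delta=\phi(Mh)-M\phi(h)$. If the waits lie in $\{0,\dots,M\}$, then (1.1) becomes
$$
\phi(h)\bigl(\mathbb E[W^{\mathrm D}]-\mathbb E[W^{\mathrm C}]\bigr)+\Delta\bigl(\mathbb P[W^{\mathrm D}=M]-\mathbb P[W^{\mathrm C}=M]\bigr)\le0.\tag{5.2}
$$

Take (3.1) with $\lambda=4$ and let $\varepsilon\to0$. By Lemmas 1 and 5, the first term of (5.2) tends to zero. Inequality (3.2), and (4.1) for the cost $(w-M+1)^+$, give
$$
\lim\mathbb P[W^{\mathrm C}=M]\le\frac{10}{11N}<\frac{11}{12N}\le\frac1N\Bigl(1-\frac1{4N}\Bigr)\le\liminf\mathbb P[W^{\mathrm D}=M],\tag{5.3}
$$
where we used $N\ge3$. Hence $\Delta\le0$. In the same way, the example of Lemma 6 gives $\Delta\ge0$.

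It follows that $\phi(w)=w\phi(1)$ for all rational $w>0$, and by continuity for all $w>0$. The strict inequality between the means in Lemma 6 shows that $\phi(1)\ge0$. ∎

*Remark 1.* The theorem covers the indicator function of $\{0\}$. So the inequality $\mathbb P[W^{\mathrm D}=0]\le\mathbb P[W^{\mathrm C}=0]$ of [10] does not extend to any $N\ge3$.

### 5.3. Sharpness of the bound

Let $c_N$ be the smallest $c\ge1$ such that
$$
\mathbb E[(W^{\mathrm D}-cx)^+]\le\mathbb E[(W^{\mathrm C}-x)^+]\tag{5.4}
$$
for all $x\ge0$ and all admissible distributions. Equivalently, $\mathbb E[\phi(W^{\mathrm D})]\le c^{-1}\mathbb E[\phi(cW^{\mathrm C})]$ for all convex costs. The case $c=1$ is the increasing convex ordering, so Theorem 2 gives $c_N>1$ for $N\ge3$.

**Theorem 3.** *For every $N\ge2$ we have $N-3N^{1/3}\le c_N\le N$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, take (3.1) with
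$$
M=\lfloor N^{5/3}\rfloor,\qquad\lambda=(NM)^{-1/2}.
$$
Suppose that (5.4) holds, put $x=1$, and let $\varepsilon\to0$. By Lemma 5,
$$
\liminf N\,\mathbb E[(W^{\mathrm D}-c)^+]\ge M-\frac1{N\lambda}-c.
$$
By Lemma 1 and (3.3),
$$
\lim N\,\mathbb E[(W^{\mathrm C}-1)^+]=M-N\pi[g_0\ge1]\le M-N+\frac{N(N-1)}{M+N-1}+\lambda M.
$$
Since $\lambda M=1/(N\lambda)=\sqrt{M/N}\le N^{1/3}$ and $M+N-1\ge N^{5/3}$, we obtain
$$
c\ge N-\frac{N(N-1)}{M+N-1}-\lambda M-\frac1{N\lambda}\ge N-3N^{1/3}.\qquad∎
$$

The loss is also visible in ordinary moments. Let $r_N(p)$ be the supremum of $\mathbb E[(W^{\mathrm D})^p]/\mathbb E[(W^{\mathrm C})^p]$ over all admissible distributions for which the denominator is positive and finite.

**Theorem 4.** *Fix $p>1$. Then $1<r_N(p)\le N^{p-1}$ for every $N\ge3$, and*
$$
\liminf_{N\to\infty}\frac{r_N(p)}{N^{p-1}}\ge\frac1{\Gamma(p+1)}.
$$

*Proof.* The upper bound is (1.2) with $\phi(w)=w^p$. Under (3.1) with $M=2$ and $\lambda=4$, we have $\mathbb E[W^p]=\mathbb E[W]+(2^p-2)\mathbb P[W=2]$ in both systems. The means have the same limit as $\varepsilon\to0$, so (5.3) gives $r_N(p)>1$.

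Now take (3.1) with $M=\rho N$ and $\lambda=N^{-2}\log N$, and let $\varepsilon\to0$. Lemmas 1 and 5 yield
$$
r_N(p)\ge\frac{N^{p-1}(\rho-1/\log N)^p}{\mathbb E_\pi[g_0^p]}.
$$
By Lemma 4, the lower limit of $r_N(p)/N^{p-1}$ is at least $\rho^p/(\Gamma(p+1)(\rho+3)^p)$. It remains to let $\rho\to\infty$. ∎

*Remark 2.* Theorem 4 determines the order of $r_N(p)$, but not its leading constant. For $p=2$ it leaves a factor of two.

## 6. Numerical results

The smallest example can be solved without taking limits. Let $N=3$ and $M=2$ in (3.1), and write $q=\lambda\varepsilon$ and $r=1-\varepsilon-q$. In the cyclic system, the pairs of successive waits form a Markov chain on the states $00,02,20,01,10,11$. With $s=\varepsilon/(\varepsilon+q)$, its stationary weights in this order are $1,r,r,s,s,rs$. If $Z$ denotes their sum, then
$$
\mathbb P[W^{\mathrm C}=1]=\frac{(1+r)s}{Z},\qquad\mathbb P[W^{\mathrm C}=2]=\frac rZ.
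$$

For the dynamic system, start the same chain in $00$ and kill it at the first zero preparation time. Put $\theta=1-q$, $u=\varepsilon+\theta r$ and $v=\varepsilon/(1-ru)$. The expected numbers of visits to the six states add up to $1/q$ and are proportional to $1,r,\theta r,v,uv,rv$. Let $Z'$ be the sum of these weights. By (4.2), a positive wait also requires the next two preparation times to be nonzero. Hence
$$
\mathbb P[W^{\mathrm D}=1]=\frac{\theta^2(1+r)v}{Z'},\qquad\mathbb P[W^{\mathrm D}=2]=\frac{\theta^2r}{Z'}.
$$

The table shows the rounded values for $A\equiv2$ and $B=6,5,0$ with probabilities $0.98$, $0.01$, $0.01$.

| | $\mathbb P[W=0]$ | $\mathbb P[W=1]$ | $\mathbb P[W=2]$ | $\mathbb E[W]$ | $\mathbb E[W^2]$ |
|---|---|---|---|---|---|
| Cyclic | 0.5573 | 0.2225 | 0.2202 | 0.6629 | 1.1034 |
| Dynamic | 0.6075 | 0.1331 | 0.2595 | 0.6520 | 1.1710 |

The dynamic server has the smaller mean. He also has the larger second moment and the larger probability of not waiting.

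## Appendix A. Fitting phase-type distributions

The atoms of the preparation time in (3.1) are not essential. Assume that $\lambda>0$. Let $E_1,E_2,\dots$ be independent standard exponential variables, independent of $B$, and put
$$
B^{(k)}=(E_1+\dots+E_{kB+1})/k,\qquad k\ge1.
$$
The distribution of $B^{(k)}$ is a mixture of three Erlang distributions with a common scale parameter.

**Lemma 7.** *The distributions of $A\equiv M$ and $B^{(k)}$ are admissible. Let $\phi$ be continuous on $[0,\infty)$ and of at most polynomial growth. In both systems, the steady-state value of $\mathbb E[\phi(W)]$ converges as $k\to\infty$ to its value under (3.1).*

*Proof.* By the strong law of large numbers, $B^{(k)}\to B$ almost surely. Let $B^*=\sup_kB^{(k)}$. Then
$$
B\le B^*\le(NM+1)\sup_m\frac{E_1+\dots+E_m}{m},
$$
so $B^*$ has finite moments of all orders, by Doob's inequality for reversed martingales. Also $\mathbb P[B^*\le M]>0$, since $B^*=E_1$ when $B=0$.

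We use renovating events in the sense of Borovkov [2]. Take independent copies of these variables, indexed by $\mathbb Z$. Call an index $n$ *clear* if $B^*_{n-l}\le lM$ for all $l\ge1$. This has probability $\prod_{l\ge1}\mathbb P[B^*\le lM]>0$. By ergodicity there is almost surely a largest clear index $\nu\le0$.

When service $\nu$ ends, all earlier preparations are complete. This holds in both systems, for every $k$ and also for (3.1). So a system started at any index before $\nu$ has the same wait $W_0$ as one started at $\nu$. This proves that the waits converge in distribution, and that this common value of $W_0$ has the limiting distribution.

Given $\nu$, this value is a continuous function of the preparation times with indices $\nu,\dots,0$. It therefore converges almost surely as $k\to\infty$. It is bounded by $B_0^*+B_{1-N}^*$, and dominated convergence completes the proof. ∎

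The failure of the increasing convex ordering for $N\ge3$ follows from (5.3). Like the lower bounds in Theorems 3 and 4, it uses only the family (3.1) with $\lambda>0$ and costs of the form $(w-x)^+$ or $w^p$. By Lemma 7, all three conclusions remain valid when service times are constant and preparation times are restricted to finite mixtures of Erlang distributions with a common scale parameter.
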